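# Almost Quadratic Convergence of Sum of Squares Relaxations for Drift Control of Killed Nondegenerate Diffusions on Convex Domains

Claude

*Autonomous unpublished manuscript*

***Abstract*— The article studies how fast the sum of squares hierarchy approaches the value of a finite horizon control problem for a diffusion killed on the boundary of a compact semialgebraic set. The data are polynomial and the noise is nondegenerate. The error at degree $2k$ is shown to be $O(k^{-2+\delta})$ for every $\delta>0$, in every dimension, in two cases. In the first, only the drift is controlled, the domain is convex and may have corners, and the leaving and terminal costs are unrelated. In the second, the diffusion may also be controlled, the boundary is smooth, and the two costs agree on it at the final time. No regularity of the optimal control is assumed. In the first case, the feedback read off from the relaxation is also optimal up to $O(k^{-2+\delta})$. The exponent $2$ is best possible in both cases, as a lower bound for bang-bang problems shows.**

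## I. Introduction

Convex duality replaces an optimal control problem by a linear program over occupation measures, whose dual asks for the largest smooth subsolution of the Hamilton-Jacobi-Bellman (HJB) equation [1], [2]. For polynomial data, sums of squares (SOS) turn the dual into a hierarchy of semidefinite programs [3]. Pakniyat and Vasudevan [4] formulated this hierarchy for diffusions killed on the boundary of a compact convex set, with running, leaving and terminal costs. They give no rate, and they report that convergence slows down at high degree. This leaves open which degree achieves a prescribed accuracy, and whether the computed polynomial yields a good controller.

Convergence without a rate is known for uncontrolled exit problems [5] and for the relaxed control problem without killing [6]. For deterministic control, a doubly logarithmic rate was proved in [7]. The closest work is [8], which obtains rates $O(k^{-1/c})$, with a problem-dependent constant $c$, for sufficiently regular deterministic control problems and for uncontrolled exit locations. To our knowledge, no rate is available for controlled diffusions. For static polynomial optimization, the worst-case rate $(\log k)^4/k^2$ has recently been established [9], [10]. That result concerns polynomials of fixed degree, whereas the degree of an HJB subsolution must grow with $k$.

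The first aim of this paper is to determine the convergence exponent. Theorem 5.3 gives the rate $O(k^{-2+\delta})$ for the polynomial problems of [4] under one additional assumption, nondegeneracy of the noise. It allows corners, a discontinuous value function and a discontinuous optimal control. It also covers controlled nondegenerate diffusion coefficients when the boundary is smooth and the costs are compatible. For drift control on a convex domain with one affine input, Theorem 6.3 shows that any regular zero of the switching function forces an error of order at least $k^{-2}$.

The second aim is to certify the controller. The lack of a priori bounds on the cost of SOS policies was pointed out in [11]. Bounds were later obtained for linearly solvable systems [12] and, in terms of a $W^{1,\infty}$ error, for deterministic systems [13]. For drift control of a nondegenerate diffusion on a convex domain, Theorem 6.1 bounds the loss of the greedy feedback by a power, arbitrarily close to one, of the duality gap at the single initial point.

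The usual construction of smooth subsolutions, Krylov's shaking of the coefficients [14], has an error of first order in the smoothing scale. To reach second order, we round the pseudo-moments to measures, in the spirit of the polynomial kernel method [15]. These measures satisfy Dynkin's formula up to a second-order error. The error involves derivatives that the value function does not possess, and the main step bounds their integrals by a small multiple of the regret of the rounded measures themselves. This step combines Bernstein's method in the adjoint form of Evans [16] with test functions of linear growth, as used by Boccardo and Gallouët [17].

Section II states the problem and the results quoted. Section III rounds the pseudo-moments, and Section IV extends the value function across the boundary. Section V proves the rate. Section VI treats feedback, the lower bound and two examples, and Section VII concludes.

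## II. Problem Statement

### A. The Killed Process

We normalize the horizon to $[0,1]$ and consider

$$dx_t=f(t,x_t,u_t)\,dt+g(t,x_t,u_t)\,d\mathsf w_t, \tag{1}$$

where $\mathsf w$ is a Wiener process and the input is nonanticipative with values in a nonempty compact set $U\subset\mathbb R^{n_u}$. The initial state $x_0$ lies in the interior $X^0$ of a compact set $X\subset\mathbb R^n$. The process is killed at the first hitting time $\theta$ of $\partial X$, and the cost is

$$J(\boldsymbol u)=\mathbb E\Big[\int_0^{\theta\wedge1}l(t,x_t,u_t)\,dt+\mathbb I_{\{\theta<1\}}\ell(\theta,x_\theta)+\mathbb I_{\{\theta\ge1\}}L(x_1)\Big]. \tag{2}$$

The functions $f,g,l,\ell,L$ are polynomials, and $V(t,x)$ is the optimal cost-to-go. With $a=gg^T$ and $D$ the gradient in $x$, the generator is

$$\mathscr A^uv=\partial_tv+f\cdot Dv+\tfrac12\operatorname{tr}(aD^2v). \tag{3}$$

Except in Example 6.5, we assume (H0) and at least one of (H1), (H2).

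- **(H0)** The matrix $a$ is positive definite on $[0,1]\times X\times U$.
- **(H1)** $X$ is convex and $g$ does not depend on $u$.
- **(H2)** $X$ is the closure of a domain with smooth boundary, and $\ell(1,\cdot)=L$ on $\partial X$.

### B. The Hierarchy

Let $X=\{h_X\ge0\}$ and $U=\{h_U\ge0\}$, and let $\partial X$ be a finite union of nonempty sets $\Gamma_i=\{h_i\ge0\}$. Here $h_X,h_U,h_i$ are finite lists of polynomials. Each list contains a ball constraint and is otherwise arbitrary. Put $h_T=t(1-t)$.

Let $Q_{2k}(h)$ be the cone of sums $q_0+\sum_jq_jh^{(j)}$ in which every $q_j$ is SOS and every term has degree at most $2k$. The relaxation [4, (78)], with the boundary inequality imposed on each piece of $\partial X$, is

$$V_{2k}=\sup\Big\{v(0,x_0):\ \mathscr Av+l\in Q_{2k}(h_T,h_X,h_U),\ \ \ell-v\in Q_{2k}(h_T,h_i)\ \forall i,\ \ L-v(1,\cdot)\in Q_{2k}(h_X)\Big\}. \tag{4}$$

A function $v\in C^{1,2}([0,1]\times X)$ satisfying the three corresponding pointwise inequalities is called a *subsolution*. Itô's formula gives $v\le V$ for every subsolution, so $V_{2k}\le V(0,x_0)$.

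### C. Results Quoted

We write $A\lesssim B$ for $A\le CB$, and $A\asymp B$ when both directions hold. The algebraic input is [9, Theorem 1.1]; see also [10, Theorem 2.2].

*Theorem 2.1 (Zhao and Gan):* Let $h$ contain a ball constraint, with $\{h\ge0\}$ nonempty. Fix a degree bound and a norm on the polynomials satisfying it. If such a polynomial $p$ is nonnegative on $\{h\ge0\}$ and $0<\varepsilon<1/2$, then $p+\varepsilon^2\|p\|$ has a representation in the quadratic module of $h$ of degree $O(\varepsilon^{-1}\log^2(1/\varepsilon))$, uniformly in $p$.

We also use the classical theory of uniformly parabolic Bellman equations [18]–[20]. The function $V$ is bounded, is continuous except possibly on $\{1\}\times\partial X$, is $C^{1,2}$ on $[0,1)\times X^0$, and satisfies

$$\min_{u\in U}(\mathscr A^uV+l)=0,\qquad V=\ell\ \text{ on }[0,1)\times\partial X,\qquad V=L\ \text{ on }\{1\}\times X^0. \tag{5}$$

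Under (H1), the set $\{1\}\times\partial X$ is reached with probability zero. Since (H0) is an open condition, all this also holds from slightly negative initial times.

Finally, let $w$ solve $\min_u(\mathscr A^uw+p)=0$ in $[t,t+\rho^2]\times(B_\rho(x)\cap X^0)$, where $p$ is a fixed polynomial and $\rho\le1$. If $B_\rho(x)$ meets $\partial X$, suppose that $w$ vanishes there and that this part of the boundary, dilated by $1/\rho$, is a graph of bounded $C^3$ norm. Then $w$ is $C^{1,2}$ up to that part of the boundary, and the interior and boundary $C^{2,\alpha}$ estimates give, at $(t,x)$,

$$\rho|Dw|+\rho^2\big(|D^2w|+|\partial_tw|\big)\lesssim\sup|w|+\rho^2. \tag{6}$$

## III. Weak Formulation at Finite Degree

### A. Scales

Fix $\delta_0\in(0,1/2)$, let $k$ be large, and put

$$\varepsilon=k^{-1+\delta_0},\qquad \omega=\varepsilon^{\delta_0},\qquad \sigma=(\varepsilon/\omega)^2,\qquad \varepsilon_*=\varepsilon\log(1/\varepsilon). \tag{7}$$

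All objects below may depend on $k$, but constants do not. We write $A\lessapprox B$ if for all $\delta,N>0$ there is $C$ such that
$$A\le C\varepsilon^{-\delta}B+C\varepsilon^N,$$
uniformly in the remaining variables. A quantity is *negligible* if its modulus is $\lessapprox0$, and $A\simeq B$ means that $A-B$ is negligible. A quantity is *tempered* if it is $O(\varepsilon^{-N})$ for some $N$. Since $\omega$ is a fixed power of $\varepsilon$, the inequality $A\lessapprox\omega^{1/2}A+B$ implies $A\lessapprox B$ for finite $A\ge0$.

Polynomials resolve finer scales near the ends of an interval. To use this, we introduce a new time $\tau$ by

$$t=-\sigma+(1+2\sigma)\sin^2\frac\tau2,\qquad m=\frac{dt}{d\tau}=\Big(\frac12+\sigma\Big)\sin\tau. \tag{8}$$

Let $I=[\tau_0,\tau_1]\subset(0,\pi)$ correspond to $[0,1]$. Write $z=(\tau,x)$, $z_0=(\tau_0,x_0)$ and $\nabla=(\partial_\tau,D)$. The operator

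$$\mathscr L^u=m\mathscr A^u=\partial_\tau+mf\cdot D+\tfrac12m\operatorname{tr}(aD^2) \tag{9}$$

has coefficients that are polynomial in $u$ and smooth in $z$, uniformly in $k$.

Let $\mathcal N$ be the $\varepsilon\log^2(1/\varepsilon)$-neighborhood of $I\times X$. Its width is $o(\sqrt\sigma)$. On $\mathcal N$ we have $-\sigma/2\le t\le1+\sigma/2$ and $m^2=(t+\sigma)(1+\sigma-t)$, so $\varepsilon\lesssim\omega m$. Functions defined only on $\mathcal N$ are extended by zero. An estimate holds *near* a set if, for every fixed $C$, it holds within distance $C\varepsilon_*$ of that set.

### B. Gaussian Smoothing

Let $K_y$ be the Gaussian density on $\mathbb R^{n+1}$ with mean $y$ and covariance $\varepsilon^2\mathrm{Id}$, and put $Kb=\int b(y)K_y\,dy$. The function $K_y$ and its derivatives are negligible beyond distance $\varepsilon_*$ from $y$. Hence, near $I\times X$, smoothing commutes with differentiation on $\mathcal N$ up to negligible errors.

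Let $\mathcal S$ be the algebra of smooth functions $F$ on $\mathbb R^{n+1}$ such that $|(\varepsilon\nabla)^\alpha F|\le C_\alpha\varepsilon^{-N}$ for all $\alpha$, with $N$ independent of $\alpha$. It contains $K_y^{1/2}$, every $Kb$ with $b$ tempered, and the coefficients of (9), which we cut off outside a large fixed ball.

*Lemma 3.1:* Let $F\in\mathcal S$, let $b$ be tempered, and let $c$ be smooth with bounded derivatives.

(i) $|(\varepsilon\nabla)^\alpha F|+K|(\varepsilon\nabla)^\alpha F|\lessapprox K|F|$.

(ii) $|(\varepsilon\nabla)^\alpha Kb|\lessapprox K|b|$.

(iii) The commutator $[c]b=K(cb)-cKb$ satisfies $|[c]b|\lessapprox\varepsilon K|b|$. If $b$ has a tempered gradient on $\mathcal N$, then $|[c]b|\lessapprox\varepsilon^2K(|b|+|\nabla b|)$ near $I\times X$.

(iv) There are fixed polynomials $p_\alpha$ such that, for every $j\ge2$,

$$[c]b=\varepsilon^2\nabla c\cdot\nabla Kb+\sum_{2\le|\alpha|<j}\varepsilon^{|\alpha|}(\partial^\alpha c)\,p_\alpha(\varepsilon\nabla)Kb+R_j, \tag{10}$$

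where $R_j$ and its $\varepsilon\nabla$-derivatives are $O(\varepsilon^j\sup|b|)$.

*Proof:* Interpolation on the ball $B$ of radius $\varepsilon^{1+\delta}$ about $z$ gives, for $j>|\alpha|$,
$$\varepsilon^{\delta|\alpha|}|(\varepsilon\nabla)^\alpha F(z)|\lesssim\frac1{|B|}\int_B|F|+\varepsilon^{\delta j}\sup|(\varepsilon\nabla)^jF|.$$
The last term is smaller than any given power of $\varepsilon$ when $j$ is large. The average is $\lesssim\varepsilon^{-\delta(n+1)}K|F|(z)$. Its image under $K$ is $\lessapprox K|F|$, because the Gaussian varies by a bounded factor on such balls within distance $\varepsilon_*$ of its mean. This proves (i).

For (ii), differentiate the kernel and discard distances above $\varepsilon_*$. For (iii) and (iv), expand $c(y)$ about $z$ in $\int(c(y)-c(z))K_y(z)b(y)\,dy$ and use $(y-z)K_y(z)=\varepsilon^2\nabla_zK_y(z)$ repeatedly. ∎

### C. Pseudo-Moments

The ball constraints make $1$ an interior point of each cone in (4). Hence $v=C(t-2)$ is strictly feasible for large $C$. Conic duality gives linear functionals $\mu,\eta_i,\kappa$, nonnegative on the respective cones, such that with $\eta=\sum\eta_i$,

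$$V_{2k}=\mu(l)+\eta(\ell)+\kappa(L),\qquad \eta(v)+\kappa(v)=v(0,x_0)+\mu(\mathscr Av) \tag{11}$$

whenever $\deg v\le k$. Here $\kappa$ acts on $v(1,\cdot)$. The choices $v=1$ and $v=t$, together with $1-t=(1-t)^2+h_T$, show that all these functionals have mass at most one.

Let $R$ be the largest radius in the ball constraints, and consider the box $[0,1]\times[-R,R]^{n+n_u}$. Let $q$ be a product of Chebyshev polynomials adapted to this box, of total degree at most $k$. Telescoping and the identity $1-T_j(y)^2=(1-y^2)U_{j-1}(y)^2$ give $1-q^2\in Q_{2k}$. Therefore $1\pm q=\frac12(1\pm q)^2+\frac12(1-q^2)\in Q_{2k}$. It follows that each functional $\lambda$ satisfies

$$|\lambda(p)|\le k^C\max_{\rm box}|p|,\qquad\deg p\le k. \tag{12}$$

Given $F\in\mathcal S$, cut it off in $\tau$ between $I$ and $\{0,\pi\}$, substitute $x_j=R\cos\phi_j$, and truncate the cosine series in $(\tau,\phi)$ at total degree $k/4$. This defines a polynomial $\Pi F$ in $(t,x)$, linear in $F$. Since $k\varepsilon=k^{\delta_0}$, the difference $F-\Pi F$ is negligible in $C^2$ on the box.

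For a polynomial $p(x,u)$ of bounded degree with tempered coefficients, put $\lambda(Fp)=\lambda(p\,\Pi F)$. By (12), the value of $\lambda$ on a sum of such products depends, up to negligible errors, only on the restriction of the sum to the box. In particular, the second identity in (11) holds on $\mathcal S$ with $\simeq$. Truncation of nonpolynomial squares is also used in [9].

Set $\tilde\mu(\cdot)=\mu(\cdot/m)$, noting that $m^{-1/2}$ on $I$ extends to an element of $\mathcal S$. From now on $\lambda$ is one of $\tilde\mu,\eta_i,\kappa$, with respective *carrier* $S_\lambda=I\times X$, $I\times\Gamma_i$, $\{\tau_1\}\times X$. The variable $u$ is present only for $\tilde\mu$.

*Lemma 3.2:* (i) If $H\in\mathcal S$ and $p$ is nonnegative on $X\times U$, $\Gamma_i$ or $X$, respectively, then $\lambda(H^2(p+\varepsilon^2\|p\|))$ is nonnegative up to a negligible error.

(ii) Let $F\in\mathcal S$ and let $b\ge0$ be tempered. If $|F|\lessapprox Kb$ within distance $2\varepsilon_*$ of $S_\lambda$, then $|\lambda(Fu^\alpha)|\lessapprox\lambda(Kb)^+$ for each fixed $\alpha$.

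*Proof:* By Theorem 2.1, $p+\varepsilon^2\|p\|$ has a certificate of degree $o(k)$. Its product with $(\Pi H)^2$ lies in $Q_{2k}$, which proves (i).

For (ii), suppose first that $|F|\le F_0:=Kb+\varepsilon^N$ everywhere. Lemma 3.1(ii) gives $F_0^{\pm1/2}\in\mathcal S$. The quotient $F/F_0\in\mathcal S$ is bounded by one, so its $\varepsilon\nabla$-derivatives are $\lessapprox1$ by Lemma 3.1(i). Thus $2F_0\pm F=F_0(2\pm F/F_0)$ are squares in $\mathcal S$. For large $C$, the polynomials $C\pm u^\alpha$ have certificates of fixed degree. The identity

$$(2F_0\pm F)(C+u^\alpha)+(2F_0\mp F)(C-u^\alpha)=4CF_0\pm2Fu^\alpha \tag{13}$$

then gives $|\lambda(Fu^\alpha)|\le2C\lambda(F_0)$ up to a negligible error.

Suppose next that $F$ vanishes within distance $\varepsilon_*$ of $S_\lambda$. Choose $O(\varepsilon^{-n})$ functions $\chi_j(x)\in\mathcal S$, supported in balls $B_\varepsilon(y_j)$, with $\sum\chi_j^2=1$ on $[-R,R]^n$. Only centers at distance at least $2\varepsilon$ from the spatial factor of $S_\lambda$ contribute. For these, apply (i) with
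$$p=|x-y_j|^2-4\varepsilon^2,\qquad H=\chi_j\,(3\varepsilon^2-|x-y_j|^2)^{-1/2},$$
using a norm in which $\|p\|\le1$. Since $H^2(p+\varepsilon^2)=-\chi_j^2$, we get $\lambda(\chi_j^2)\simeq0$. Multiplying (13) by $\chi_j^2$, with $F_0$ a tempered constant, gives $\lambda(\chi_j^2Fu^\alpha)\simeq0$. Hence $\lambda(Fu^\alpha)\simeq0$.

In general, take a cutoff $\chi\in\mathcal S$ equal to one within $\varepsilon_*$ of $S_\lambda$ and to zero beyond $2\varepsilon_*$. Apply the first case to $C^{-1}\varepsilon^\delta\chi F$ and the second to $(1-\chi)F$. ∎

### D. Occupation Measures and Dynkin Formula

By Lemma 3.2, $\lambda(K_y)$ is nonnegative up to a negligible error, and it is negligible when $y$ is farther than $3\varepsilon_*$ from $S_\lambda$. Let $\hat\lambda$ be the measure with density $\lambda(K_y)^+$ on the $3\varepsilon_*$-neighborhood of $S_\lambda$. This defines $\hat\mu$, $\hat\eta=\sum\hat\eta_i$ and $\hat\kappa$, and

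$$\lambda(Kb)\simeq\langle b,\hat\lambda\rangle\qquad\text{for tempered }b. \tag{14}$$

We extend $\hat\mu$ to the input variable. On polynomials in $u$ of degree at most that of the data $f,a,l$, consider the functional $p\mapsto\tilde\mu(K_yp)$. By Lemma 3.2(i) and separation, its distance from the closed cone of moment functionals of measures on $U$ is at most $\varepsilon^2\tilde\mu(K_y)^+$, up to a negligible error. Select measurably a measure representing the nearest point, and adjust its mass to $\tilde\mu(K_y)^+$. With these fibers, $\hat\mu$ is a nonnegative measure on $\mathcal N\times U$ that satisfies (14) and

$$|\tilde\mu(u^\alpha Kb)-\langle u^\alpha b,\hat\mu\rangle|\lessapprox\varepsilon^2\langle|b|,\hat\mu\rangle. \tag{15}$$

Define the defect in Dynkin's formula, and a sum of derivatives, by
$$\mathscr D(\varphi)=\langle\varphi,\hat\eta+\hat\kappa\rangle-K\varphi(z_0)-\langle\mathscr L\varphi,\hat\mu\rangle,\qquad G[\varphi]=|D\varphi|+|\nabla D\varphi|+|\nabla D^2\varphi|.$$

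*Proposition 3.3:* If $\varphi$ is smooth on $\mathcal N$ with tempered $C^3$ norm, and $F\in\mathcal S$, then

$$|\mathscr D(\varphi)|\lessapprox\varepsilon\langle|D\varphi|+|D^2\varphi|,\hat\mu\rangle, \tag{16}$$

$$|\mathscr D(\varphi)|\lessapprox\varepsilon^2\langle G[\varphi],\hat\mu\rangle, \tag{17}$$

$$\langle|(\varepsilon\nabla)^\alpha F|,\hat\mu\rangle\lessapprox\langle|F|,\hat\mu\rangle. \tag{18}$$

Moreover, $\langle1,\hat\eta+\hat\kappa\rangle+\langle1/m,\hat\mu\rangle\lessapprox1$, and

$$|V_{2k}-\langle ml,\hat\mu\rangle-\langle\ell,\hat\eta\rangle-\langle L,\hat\kappa\rangle|\lessapprox\varepsilon^2. \tag{19}$$

*Proof:* By (11) and (14), $\mathscr D(\varphi)\simeq\tilde\mu(\mathscr LK\varphi)-\langle\mathscr L\varphi,\hat\mu\rangle$. The terms with $\partial_\tau$ cancel by (14). The remaining terms have the form $\tilde\mu(u^\alpha cKb)-\langle u^\alpha cb,\hat\mu\rangle$, where $b$ is a component of $D\varphi$ or $D^2\varphi$. Write $cKb=K(cb)-[c]b$. Then (15), Lemma 3.1(iii) and Lemma 3.2(ii) give (16) and (17).

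Inequality (18) follows from (14), Lemma 3.1(i) and Lemma 3.2(ii). For the masses, apply (16) to $\varphi=1$ and to $\varphi=\int_{\tau_0}^\tau d\tau'/m=O(\log(1/\varepsilon))$. Finally, smoothing changes $ml$, $\ell$ and $L$ by $O(\varepsilon^2)$, so (19) follows from (11), (14), (15) and Lemma 3.2(ii). ∎

The measure $\hat\eta$ is spread over a layer of width about $\varepsilon$. The next lemma shows that this displacement matters only to second order.

*Lemma 3.4:* Let $F$ be $C^{1,1}$ in $x$ on $\mathcal N$ with tempered norm, and let $M\gtrsim1$ be a tempered function. Suppose that, for $y=(\tau,x)$ near $I\times\partial X$, we have $|F|+|DF|+|D^2F|\lessapprox M$ and

$$|F(y)+DF(y)\cdot(x'-x)|\lessapprox M(y)\big(|x'-x|^2+\varepsilon^2\big)\quad\text{for all }x'\in\partial X. \tag{20}$$

Then $|\langle F,\hat\eta\rangle|\lessapprox\varepsilon^2\langle M,\hat\eta\rangle$.

*Proof:* Let $A_y(x')=F(y)+DF(y)\cdot(x'-x)$, and let $q_y(x')$ be the right side of (20). All integrals below are over the $5\varepsilon_*$-neighborhood of $I\times\partial X$. Within $2\varepsilon_*$ of $I\times\partial X$, integration by parts gives
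$$KF\simeq\int K_yA_y\,dy+\varepsilon^2K\Delta_xF.$$
For a number $N_0\lessapprox1$, the quadratics $N_0q_y\pm A_y$ are nonnegative on every $\Gamma_i$ and have norm $\lessapprox M(y)$. Lemma 3.2(i) with $H=K_y^{1/2}$ yields
$$\Big|\eta\Big(\int K_yA_y\,dy\Big)\Big|\lessapprox\Big|\eta\Big(\int K_yq_y\,dy\Big)\Big|+\varepsilon^2\langle M,\hat\eta\rangle.$$
Both $\int K_yq_y\,dy$ and $\varepsilon^2|K\Delta_xF|$ are $\lessapprox\varepsilon^2KM$ near $I\times\partial X$. Lemma 3.2(ii) and (14) complete the proof. ∎

## IV. The Hamilton-Jacobi Problem

### A. The Singular Part of the Boundary

Under (H2), put $\Sigma=\emptyset$. Under (H1), cover $\partial X$ by finitely many graphs of Lipschitz semialgebraic functions. We apply the following result of [21] to their first derivatives. A bounded semialgebraic function $\phi$ on an open set satisfies $|\partial^\alpha\phi(y)|\lesssim\rho^{-|\alpha|}\sup|\phi|$ whenever $B_\rho(y)$ lies in its domain and avoids a certain closed, nowhere dense semialgebraic set depending on $\alpha$.

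We obtain a closed semialgebraic set $\Sigma\subset\partial X$ of dimension at most $n-2$ with the following property. Around each $y\in\partial X\setminus\Sigma$, the boundary meets the requirement of (6) up to a radius comparable to $\min\{1,\operatorname{dist}(y,\Sigma)\}$. The set $\Sigma$ can be covered by $O(\rho^{2-n})$ balls of radius $\rho\le1$ [22]. The distance to the empty set is taken to be infinite.

### B. Bounds on the Value Function

In this subsection $s=1-t$, $d=\operatorname{dist}(x,\partial X)$, and $\beta\in(0,1)$ is arbitrary. Constants may depend on $\beta$.

*Lemma 4.1:* Fix $t<1$. Let $q$ be continuous on $[t,t+s/2]\times X$, zero for $x\in\partial X$, and $C^{1,2}$ for $x\in X^0$. Suppose that, where $0<d\le\sqrt s$,
$$\max\Big\{|q|,\ s\min_u\mathscr A^uq,\ -s\max_u\mathscr A^uq\Big\}\le N(\sqrt s/d)^{2-\beta}.$$
Then $|q(t,x)|\lesssim N(d/\sqrt s)^\beta$ for $d\le\sqrt s$.

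*Proof:* It suffices to treat the layer $d\le c_0\sqrt s$ for a small constant $c_0$. Let $\zeta$ be a time cutoff with $\zeta(t)=1$, $\zeta(t+s/2)=0$ and $|\zeta'|\lesssim1/s$. For large $C$, the function $\pm\zeta q-CN(d/\sqrt s)^\beta$ is nonpositive on the sides of the layer and at the final time.

Suppose it has a positive maximum. Under (H2), $d$ is smooth there. Under (H1), replace $d$ by the distance to a nearest supporting hyperplane, which dominates $d$ and agrees with it at that point. In both cases $\mathscr A^ud^\beta\le-c_1d^{\beta-2}$ for all $u$, with $c_1>0$. At the maximum we therefore have
$$\mathscr A^u(\pm\zeta q)\le-c_1CNs^{-1}(\sqrt s/d)^{2-\beta}\quad\text{for all }u.$$
For large $C$ this contradicts the hypothesis. ∎

Put $\Psi=\ell$ under (H1) and $\Psi=\ell+L-\ell(1,\cdot)$ under (H2). Then $w=V-\Psi$ vanishes on the lateral boundary.

*Lemma 4.2:* Under (H1), with $\rho=\min\{\sqrt s,\operatorname{dist}(x,\Sigma)\}$,

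$$|w|+\rho|Dw|+\rho^2(|D^2w|+|\partial_tw|)\lesssim(\rho/\sqrt s)^\beta,\qquad|\partial_tw|\lesssim s^{-1}(d/\sqrt s)^\beta\qquad(d\le\sqrt s), \tag{21}$$

$$|V-L|/s+|Dw|/d+|D^2w|+|\partial_tw|\lesssim d^{-2}\qquad(d\ge\sqrt s). \tag{22}$$

Under (H2),

$$|w|/s+|Dw|+|D^2w|+|\partial_tw|\lesssim1,\qquad|\partial_tw|\lesssim(d/\sqrt s)^\beta. \tag{23}$$

*Proof:* Assume (H1). By (5) and boundedness of $w$, Lemma 4.1 gives $|w|\lesssim(d/\sqrt s)^\beta$. If $d\le\sqrt s$, then $d\le\rho$, and (6) with radius comparable to $\rho$ gives the first part of (21). For any input, Doob's inequality bounds the probability of killing by $Cs/d^2$. Itô's formula for $L$ then gives $|V-L|\lesssim s/d^2$, and (6) for $V-L$ with radius $\sqrt s/2$ gives (22).

Under (H2), $\Psi$ matches both costs, so Itô's formula gives $|w|\lesssim s$. Then (6) with radius comparable to $\sqrt s$ gives the first part of (23).

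It remains to prove the boundary decay of $\partial_tw$. Let $q=(w(\cdot,x)-w(\cdot-h,x))/h$ with $h>0$ small. Subtract the equations (5) at the two times, using a minimizing input first at one time and then at the other. This bounds $\min_u\mathscr A^uq$ and $-\max_u\mathscr A^uq$ by a multiple of $1+|Dw|+|D^2w|$ at these times. By the estimates already proved, Lemma 4.1 applies with $N\asymp1/s$ under (H1) and $N\asymp1$ under (H2). Let $h\to0$. ∎

### C. Extension Across the Boundary

From now on $s=1+\sigma-t$, the time remaining from $t-\sigma$. On $\mathcal N$ we have $\sqrt\sigma\lesssim m\lesssim\sqrt s$.

We introduce a local length $r$ and a local bound $M$ for second derivatives. Under (H2), put $r=M=1$. Under (H1), let $d_S\asymp\sqrt\sigma+\operatorname{dist}(x,S)$ be a regularized distance, so that $|D^jd_S|\lesssim d_S^{1-j}$ [23], and put

$$r_0=(s+d_{\partial X}^2)^{1/2},\qquad\frac1r=\frac1{r_0}+\frac1{d_\Sigma},\qquad M=\frac1{rr_0}. \tag{24}$$

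In both cases, on $\mathcal N$,

$$\sqrt\sigma\lesssim r\lesssim1\lesssim rM,\qquad|DM|\lesssim\frac Mr,\qquad|D^2M|+|\partial_tM|\lesssim\frac M{r^2},\qquad|\partial_\tau M|\lesssim\frac M{\sqrt\sigma}. \tag{25}$$

The functions $m,r,M$ change by bounded factors over distances $O(\varepsilon_*)$ in $z$. Bounds in terms of them are therefore preserved by $K$ near $I\times X$.

*Proposition 4.3:* There is a function $W$ on $\mathcal N$, Lipschitz in $\tau$ and $C^{1,1}$ in $x$, with the following properties.

(i) Almost everywhere, $|W|\lessapprox1$, $\ |DW|+|D^2W|+|\partial_tW|\lessapprox M$, and $(\mathscr A^uW+l)^-\lessapprox\sigma M/r^2$ for all $u\in U$.

(ii) The function $F=W-\ell$ satisfies the hypotheses of Lemma 3.4, and $|\partial_\tau F|\lessapprox\varepsilon M$ near $I\times\partial X$.

(iii) $|W-L|\lessapprox\sigma M$ near $\{\tau_1\}\times X$, and $|W(z_0)-V(0,x_0)|\lesssim\sigma$.

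*Proof:* Let $\chi(x)$ be a cutoff at scale $\sqrt\sigma$, equal to zero within $\sqrt\sigma$ of $\Sigma$ and to one beyond $2\sqrt\sigma$. Put $\tilde w(t,x)=w(t-\sigma,x)$ for $x\in X$. At points of $\mathcal N$ with $x\in\operatorname{supp}\chi\setminus X$, the nearest point $\bar x\in\partial X$ is a $C^2$ function of $x$, with second derivatives $O(1/r)$. There we put $\tilde w(t,x)=-w(t-\sigma,2\bar x-x)$. This odd reflection is $C^1$ across $\partial X$.

On the support of $\chi$, under (H1), we have $r\asymp\rho$ and $r_0\asymp\sqrt s$ if $d\le\sqrt s$, and $r\asymp r_0\asymp d$ otherwise. All these scales are $\gtrsim\varepsilon$, and $\beta<1$ is arbitrary. In both cases Lemma 4.2 therefore gives

$$|\chi\tilde w|\lessapprox r^2M,\qquad|D(\chi\tilde w)|\lessapprox rM,\qquad|D^2(\chi\tilde w)|+|\partial_t(\chi\tilde w)|\lessapprox M. \tag{26}$$

By (H0), (25) and $\operatorname{dist}(x,X)=o(r)$, we have $\mathscr A^u(M\operatorname{dist}(x,X)^2)\gtrsim M$ outside $X$. Hence, for a suitable number $N_0\lessapprox1$, the function
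$$W=\Psi+\chi\tilde w+N_0M\operatorname{dist}(x,X)^2$$
satisfies $\mathscr A^uW+l\ge0$ outside $X$. Inside $X$ and farther than $2\sqrt\sigma$ from $\Sigma$, the time shift changes the coefficients in (5) by $O(\sigma)$, so $(\mathscr A^uW+l)^-\lessapprox\sigma M$. At the remaining points $r\lesssim\sqrt\sigma$, and (26) suffices. This proves (i).

Near $I\times\partial X$ we have $d\lessapprox\varepsilon$, and under (H1) also $M\gtrsim1/s$. The second parts of (21) and (23), with $m\lesssim\sqrt s$ and (25), give $|\partial_\tau F|\lessapprox\varepsilon M$.

To check (20), let $\bar x\in\partial X$ be nearest to $x$. Since $F$ vanishes on $\partial X$, the vector $DF(\tau,\bar x)$ is normal to $\partial X$. It has size $\lessapprox rM$, and it is zero when $\operatorname{dist}(\bar x,\Sigma)<\sqrt\sigma$. Otherwise the normal component of $x'-\bar x$ is $O(|x'-\bar x|^2/r)$ for every $x'\in\partial X$. Thus $|DF(\tau,\bar x)\cdot(x'-\bar x)|\lessapprox M|x'-\bar x|^2$. Moving the base point from $\bar x$ to $x$ changes this affine function by $\lessapprox M(\varepsilon^2+\varepsilon|x'-\bar x|)$. This proves (ii).

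Near $\{\tau_1\}\times X$ we have $s\asymp\sigma$. Under (H2), the first claim of (iii) follows from (23). Under (H1), it follows from (22) if $d\ge2\sqrt\sigma$, and from $\sigma M\gtrsim1$ otherwise. The second claim holds because $V$ is $C^1$ around $(0,x_0)$. ∎

## V. Rate of Convergence

### A. Mass Near the Singular Set

The weight $M$ is large near the edges of $X$ and near $\{1\}\times\partial X$. Killing keeps the rounded measures small in these regions.

*Lemma 5.1:* With $\Lambda=M/m+mM/r^2$, we have $\langle\Lambda,\hat\mu\rangle+\langle M,\hat\eta+\hat\kappa\rangle\lessapprox1$.

*Proof:* Under (H2) this is part of Proposition 3.3, so assume (H1). For $(t_1,y)\in[0,1]\times\partial X$ and $\sqrt\sigma\lesssim\rho\lesssim1$, consider the cell $\mathcal C=\{|t-t_1|\le\rho^2,\ |x-y|\le\rho\}$. We first show that

$$\int_{\mathcal C}\Big(\frac1m+\frac m{\rho^2}\Big)d\hat\mu+(\hat\eta+\hat\kappa)(\mathcal C)\lessapprox\rho^{n+1}. \tag{27}$$

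By convexity, there is a matrix $\Theta$ with $\Theta a(t_1,y)\Theta^T=\mathrm{Id}$ that maps $X-y$ into the half-space where the last coordinate is nonnegative. Fix $\beta\in(1/2,1)$ and put $\gamma=\beta^3(n+1)/2$. For $t\le t_1+2\rho^2$ define
$$T=t_1+3\rho^2-t,\qquad\xi=\frac{\Theta(x-y)}{\sqrt T},\qquad B=\Big(\frac{\rho^2}T\Big)^\gamma(\xi_n+b_0)^\beta e^{-\beta|\xi|^2/2},$$
where $b_0>0$ is a small constant. On $\mathcal N$ we have $\xi_n\ge-b_0/2$ for large $k$.

For the frozen operator $\mathscr A_0=\partial_t+\frac12\operatorname{tr}(a(t_1,y)D^2)$, direct calculation gives
$$-\frac{T\mathscr A_0B}B=\Big(\beta^2+\frac{(n-1)\beta}2-\gamma\Big)-\frac{\beta(\beta-\frac12)b_0}{\xi_n+b_0}+\frac{\beta(1-\beta)}{2(\xi_n+b_0)^2}+\frac{\beta(1-\beta)}2|\xi|^2.$$
The first bracket is positive, and the next two terms sum to at least $-Cb_0^2$. For small $b_0$ it follows that $-\mathscr A_0B\gtrsim B_1:=B(1+|\xi|^2)/T$.

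We have $|DB|\lesssim\sqrt TB_1$ and $|D^2B|\lesssim B_1$, so $|(\mathscr A^u-\mathscr A_0)B|\lesssim(|x-y|+\sqrt T)B_1$. Where $|x-y|+\sqrt T$ exceeds a fixed positive constant, $B_1\lesssim\rho^{2\gamma}$. Hence $\mathscr A^uB\le-c_1B_1+C\rho^{2\gamma}$ with $c_1>0$.

Let $\zeta(t)$ be a nonincreasing cutoff, equal to one for $t\le t_1+\rho^2$ and to zero for $t\ge t_1+2\rho^2$. Choose $\vartheta(\tau)$ with $\vartheta'=-1/m$ and $1\le\vartheta\lesssim\log(1/\varepsilon)$ on $\mathcal N$. Then $\varphi=\zeta\vartheta B$ satisfies
$$\mathscr L\varphi\le-\zeta B/m-c_1m\zeta\vartheta B_1+C\vartheta\rho^{2\gamma}.$$
By (16), $|\mathscr D(\varphi)|\lessapprox\omega\langle m\zeta\vartheta B_1,\hat\mu\rangle$, which can be absorbed. Since $x_0\in X^0$, we also have $K\varphi(z_0)\lessapprox\rho^{2\gamma}$. Therefore
$$\langle\zeta B,\hat\eta+\hat\kappa\rangle+\langle\zeta B/m+m\zeta B_1,\hat\mu\rangle\lessapprox\rho^{2\gamma}.$$
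On $\mathcal C\cap\mathcal N$ we have $B\gtrsim1$ and $B_1\gtrsim\rho^{-2}$. Since $\rho\gtrsim\varepsilon$ and $2\gamma$ can be arbitrarily close to $n+1$, this proves (27).

Now fix a dyadic level $r\asymp2^{-j}$, and let $\rho$ be a large fixed multiple of $2^{-j}$. By (24), the points of $\mathcal N$ at this level are covered by two families of cells.

1. The centers $(1,y)$, with $y$ in a $\rho/2$-net of $\partial X$, give $O(\rho^{1-n})$ cells. Here $M\lesssim\rho^{-2}$.
2. The centers $(1-i\rho^2,y)$, with $0\le i\le\rho^{-2}$ and $y$ in a $\rho/2$-net of $\Sigma$, give $O(\rho^{2-n})$ cells for each $i$. Here $M\lesssim\rho^{-2}(1+i)^{-1/2}$.

For each family, the sum of these bounds on $M$, multiplied by $\rho^{n+1}$, is $O(1)$. There are $O(\log(1/\varepsilon))$ levels, so (27) proves the lemma. ∎

### B. Derivatives Are Controlled by Regret

Let $v=KW$. The violation $e=\max_u(\mathscr L^uW+ml)^-$ satisfies $e\lessapprox\sigma\Lambda$ by Proposition 4.3(i). Define

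$$P=K(\mathscr LW+ml+e)\ge0,\qquad\mathcal P=\varepsilon^{-2}\langle P,\hat\mu\rangle,\qquad\mathcal E=\langle G[v],\hat\mu\rangle. \tag{28}$$

The quantity $\varepsilon^2\mathcal P$ is the smoothed regret of the inputs used by $\hat\mu$. It enters the cost with a favorable sign, so it can pay for the error $\varepsilon^2\mathcal E$ in (17).

Write $\mathscr Lv+ml=P+E$. Near $I\times X$, and up to negligible terms, $E$ is the sum of $-Ke$, of $ml-K(ml)$, and of commutators $-[c]b$, where $b$ is a component of $DW$ or $D^2W$. By (10), each commutator is $\varepsilon^2$ times a sum of $\varepsilon\nabla$-derivatives of the terms of $G[v]$ with smooth coefficients, up to an arbitrarily high power of $\varepsilon$. Thus (18), Lemma 3.1(ii) and Lemma 5.1 give

$$\langle|(\varepsilon\nabla)^\alpha E|,\hat\mu\rangle\lessapprox\varepsilon^2\mathcal E+\sigma,\qquad|(\varepsilon\nabla)^\alpha P|\lessapprox P. \tag{29}$$

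*Lemma 5.2:* $\mathcal E\lessapprox\omega^{1/2}\mathcal P+\omega^{-3/2}$.

*Proof:* Put $\mathcal T=\mathcal P+\mathcal E+\omega^{-2}$. Near $I\times X$, Proposition 4.3(i) gives

$$|Dv|+|D^2v|+|\partial_\tau v|/m\lessapprox M. \tag{30}$$

*Step 1: an energy inequality.* Let $\Phi(y)=y\arctan y-\frac12\log(1+y^2)$. Then $0\le\Phi\le\frac\pi2|y|$, $|\Phi'|\le\frac\pi2$ and $\Phi''=(1+y^2)^{-1}$. For a function $Z$ with tempered $C^3$ norm on $\mathcal N$, put $Y=Z/M$ and $\varphi=M\Phi(Y)$. Then
$$\nabla\varphi=\Phi'\nabla Z+(\Phi-Y\Phi')\nabla M,$$
$$D^2\varphi=\Phi'D^2Z+(\Phi-Y\Phi')D^2M+M\Phi''\,DY\otimes DY,$$
and $|\Phi-Y\Phi'|=\frac12\log(1+Y^2)\lessapprox1$. Consequently
$$\mathscr L\varphi=\Phi'\mathscr LZ+(\Phi-Y\Phi')\mathscr LM+\frac{mM}2\,\frac{DY^Ta\,DY}{1+Y^2}.$$
Insert $\varphi$ in (16), and use $K\varphi(z_0)\ge0$. The terms containing derivatives of $M$ are $\lessapprox\Lambda$ by (25). The term with $DY\otimes DY$ on the right of (16) is absorbed, by (H0) and $\varepsilon\lesssim\omega m$. We obtain

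$$\mathcal I(Z):=\Big\langle\frac{mM|DY|^2}{1+Y^2},\hat\mu\Big\rangle\lessapprox1+\langle|Z|,\hat\eta+\hat\kappa\rangle+\big\langle|\mathscr LZ|+\varepsilon|DZ|+\varepsilon|D^2Z|,\hat\mu\big\rangle. \tag{31}$$

*Step 2: the time derivative.* Take $Z_0=\partial_\tau v/m$ and $Y_0=Z_0/M$. The boundary term in (31) is $\lessapprox1$ by (30) and Lemma 5.1. Differentiating $\mathscr Lv+ml=P+E$ in $\tau$ and using (30), we find
$$\big|\mathscr LZ_0-m^{-1}\partial_\tau(P+E)\big|\lessapprox M/m.$$
By (29) and $\varepsilon/m\lesssim\omega$, this gives $\langle|\mathscr LZ_0|,\hat\mu\rangle\lessapprox\omega\mathcal T$. Also $\varepsilon(|DZ_0|+|D^2Z_0|)\lesssim\omega G[v]$. Since $|Y_0|\lessapprox1$, (31) yields

$$\langle mM|DY_0|^2,\hat\mu\rangle\lessapprox\omega\mathcal T. \tag{32}$$

*Step 3: second derivatives.* Let $Z$ be $\partial_i\partial_jv$ or $\partial_\tau\partial_iv$, where $i,j$ are spatial indices. Commuting the two derivatives with $\mathscr L$ gives
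$$|\mathscr LZ|\lesssim|\nabla^2P|+|\nabla^2E|+G[v]+1.$$
By (29) and (18), the last term in (31) is $\lessapprox\mathcal T$.

For $Z=\partial_i\partial_jv$, the boundary term is $\lessapprox1$ by (30). For $Z=\partial_\tau\partial_iv\simeq\partial_iK\partial_\tau W$, we use Lemma 3.1(ii). Near $I\times\partial X$, Proposition 4.3(ii) gives $|Z|\lessapprox M$. Near $\{\tau_1\}\times X$, Proposition 4.3(i) gives $|Z|\lessapprox mM/\varepsilon\lesssim M/\omega$. In all cases, therefore, $\mathcal I(Z)\lessapprox\mathcal T$.

*Step 4: conclusion.* For $Z$ as in Step 3, put $\mathcal J(Z)=\langle(M/m)(1+Y^2),\hat\mu\rangle$. If $Z=\partial_i\partial_jv$, then $\mathcal J(Z)\lessapprox1$. If $Z=\partial_\tau\partial_iv$, then $Y=m(\partial_iY_0+Y_0\,\partial_iM/M)$, so
$$(M/m)Y^2\lessapprox mM|DY_0|^2+\Lambda.$$
By (32), $\mathcal J(Z)\lessapprox\omega\mathcal T$ in both cases. Since $|DZ|\lesssim M|DY|+M|Y|/r$, the Cauchy–Schwarz inequality gives
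$$\langle|Z|+|DZ|,\hat\mu\rangle\lesssim\mathcal J(Z)+\big(\mathcal I(Z)\mathcal J(Z)\big)^{1/2}+\big(\langle\Lambda,\hat\mu\rangle\mathcal J(Z)\big)^{1/2}\lessapprox\omega^{1/2}\mathcal T.$$
Summing over $Z$ and adding $\langle|Dv|,\hat\mu\rangle\lessapprox1$, we get $\mathcal E\lessapprox\omega^{1/2}(\mathcal P+\mathcal E+\omega^{-2})$. Absorbing $\mathcal E$ proves the lemma. ∎

### C. The Main Theorem

*Theorem 5.3:* Consider the polynomial problem of Section II with nondegenerate noise (H0), and assume (H1) or (H2). For every $x_0\in X^0$ and $\delta>0$ there is a constant $C$ such that, for all sufficiently large $k$,

$$0\le V(0,x_0)-V_{2k}\le C\,k^{-2+\delta}. \tag{33}$$

*Proof:* By (19) and the definition of $\mathscr D$, the difference $V_{2k}-Kv(z_0)$ equals
$$\varepsilon^2\mathcal P+\langle E,\hat\mu\rangle+\mathscr D(v)+\langle\ell-v,\hat\eta\rangle+\langle L-v,\hat\kappa\rangle,$$
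up to an error of modulus $\lessapprox\varepsilon^2$. By (29), (17) and Lemma 5.2,
$$|\langle E,\hat\mu\rangle|+|\mathscr D(v)|\lessapprox\omega^{1/2}\varepsilon^2\mathcal P+\sigma.$$

Let $F=W-\ell$. Near $I\times\partial X$ we have $|\partial_\tau F|\lessapprox\varepsilon M$ and $|D^2F|\lessapprox M$. Symmetry of the Gaussian then gives $|KF-F|\lessapprox\varepsilon^2M$, hence $|v-\ell-F|\lessapprox\varepsilon^2M$. Lemmas 3.4 and 5.1 yield $|\langle\ell-v,\hat\eta\rangle|\lessapprox\varepsilon^2$.

Proposition 4.3(iii) and Lemma 5.1 yield $|\langle L-v,\hat\kappa\rangle|\lessapprox\sigma$. Near $z_0$ we have $M\asymp1$ and $m\asymp\sqrt\sigma$, so
$$|Kv(z_0)-V(0,x_0)|\lessapprox\varepsilon\sqrt\sigma+\varepsilon^2+\sigma\lesssim\sigma.$$

For large $k$, the nonnegative term $\varepsilon^2\mathcal P$ dominates the error containing $\mathcal P$. Thus
$$V(0,x_0)-V_{2k}\lessapprox\sigma=k^{-2(1-\delta_0)^2}.$$
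Since $\delta_0$ can be arbitrarily small, (33) follows. ∎

## VI. Feedback Synthesis and Sharpness

Except in Example 6.5, this section assumes (H0) and (H1). For a subsolution $v$, write $\operatorname{gap}(v)=V(0,x_0)-v(0,x_0)$. Let $u^*(t,x)$ be a Borel minimizer in (5). We now put $w=V-v$, so that

$$w\ge0,\qquad\mathscr A^{u^*}w\le0,\qquad w(0,x_0)=\operatorname{gap}(v). \tag{34}$$

### A. The Greedy Feedback

Let $u^v(t,x)$ be any Borel minimizer of $u\mapsto\mathscr A^uv+l$ over $U$. By Girsanov's theorem, each Borel feedback gives a weak solution of (1) up to killing, unique in law. The cost of the feedback refers to this solution.

*Theorem 6.1:* Under (H0) and (H1), for every $\delta\in(0,1)$ there is $C$ such that every subsolution $v$ satisfies

$$0\le J(u^v)-V(0,x_0)\le C\operatorname{gap}(v)^{1-\delta}. \tag{35}$$

In particular, if $v_k$ is feasible in (4) and $v_k(0,x_0)\ge V_{2k}-k^{-2}$, then for every $\delta>0$,
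$$V_{2k}\le V(0,x_0)\le J(u^{v_k})\le V_{2k}+O(k^{-2+\delta}).$$

*Proof:* Let $q=\mathscr A^{u^v}V+l(\cdot,u^v)\ge0$. Subtracting (5) and using the definition of $u^v$, we get $q\lesssim1+|DV|$ and
$$q\le\big(f(\cdot,u^v)-f(\cdot,u^*)\big)\cdot Dw\lesssim|Dw|.$$
Consider the path functional $Y=\int_0^{\theta\wedge1}q(t,x_t)\,dt$, and let $\mathbb E^v,\mathbb E^*$ be the expectations under the two feedbacks. Itô's formula and localization give $J(u^v)-V(0,x_0)=\mathbb E^vY$.

Under $u^*$, the process $V(t,x_t)+\int_0^tl$ is a bounded martingale up to $\theta\wedge1$. By (H0) and the Burkholder–Davis–Gundy inequality, all moments of $Y$ under $\mathbb E^*$ are bounded independently of $v$.

By (34), $N_t=w(t,x_t)-\int_0^t\mathscr A^{u^*}w$ is a nonnegative continuous local martingale starting at $\operatorname{gap}(v)$. The maximal inequality gives $\mathbb E^*\sup N^p\lesssim\operatorname{gap}(v)^p$ for $0<p<1$. Since $Y\lesssim\langle N\rangle^{1/2}$, the Burkholder–Davis–Gundy inequality yields $\mathbb E^*Y^p\lesssim\operatorname{gap}(v)^p$.

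The drifts are bounded, so the Girsanov density $Z$ between the two laws has all moments bounded independently of $v$. By Hölder's inequality,
$$\mathbb E^vY=\mathbb E^*[ZY]\le(\mathbb E^*Y^p)^p\Big(\mathbb E^*\big[(ZY^{1-p^2})^{1/(1-p)}\big]\Big)^{1-p}\lesssim\operatorname{gap}(v)^{p^2}.$$
Take $p^2=1-\delta$. The last assertion follows from Theorem 5.3. ∎

### B. A Lower Bound

The next lemma is a local form of the classical lower bound for approximating $|y|$ in $L^1$.

*Lemma 6.2:* Let $F$ be bounded and measurable on $[-1,1]$, with $F(y)=b_1y+b_2|y|+o(|y|)$ at zero and $b_2\ne0$. Then
$$\liminf_{N\to\infty}N^2\inf_{\deg p\le N}\|F-p\|_{L^1}>0.$$

*Proof:* Let $H$ be a nonzero, real, even Schwartz function whose Fourier transform $\hat H$ is nonnegative and supported in $2\le|\xi|\le3$. Put
$$\lambda_N(F)=\int_{\mathbb R}F(\sin\phi)\cos\phi\,H(N\phi)\,d\phi.$$
For $N\ge2$, this functional annihilates polynomials of degree at most $N$. Splitting $\mathbb R$ into the intervals where the sine is monotone shows that $|\lambda_N(F)|\lesssim\|F\|_{L^1}$, uniformly in $N$. By dominated convergence,
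$$N^2\lambda_N(F)\to b_2\int|y|H(y)\,dy=-\frac{b_2}\pi\int\frac{\hat H(\xi)}{\xi^2}\,d\xi\ne0.\qquad∎$$

*Theorem 6.3:* Assume (H0) and (H1), and let $U=[-1,1]$, $f=f_0+uf_1$ and $l=l_0+ul_1$. Suppose that the switching function $\psi=f_1\cdot DV+l_1$ vanishes at a point of $(0,1)\times X^0$ where $D\psi\ne0$. Then

$$\liminf_{k\to\infty}k^2\big(V(0,x_0)-V_{2k}\big)>0. \tag{36}$$

The same holds if the supremum in (4) is taken over all polynomial subsolutions of degree at most $2k$.

*Proof:* By (34), $w$ is a nonnegative supersolution of a backward uniformly parabolic equation, which can be written in divergence form with bounded drift. The weak Harnack inequality [24] bounds its $L^p$ norm on each compact subset of $(0,1)\times X^0$ by $Cw(0,x_0)$, for $0<p<1+2/n$.

Put $\gamma=1/(n+1)$, and let $\chi$ be a smooth cutoff supported in $(0,1)\times X^0$. Test (34) against $\chi^2w^{-\gamma}$, after adding to $w$ a positive constant that then tends to zero. This gives
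$$\int\chi^2w^{-1-\gamma}|Dw|^2\lesssim\int_{\operatorname{supp}\chi}w^{1-\gamma}.$$
The Cauchy–Schwarz inequality and the $L^{1+\gamma}$ bound yield $\int\chi|Dw|\lesssim\operatorname{gap}(v)$. Since $\mathscr A^{u^*}w$ has one sign, integration by parts gives the same local $L^1$ bound for it. The operators $\mathscr A^1$ and $\mathscr A^{u^*}$ differ by a bounded first-order term. Hence $\|\mathscr A^1w\|_{L^1(\mathcal O)}\lesssim\operatorname{gap}(v)$ on a neighborhood $\mathcal O$ of the given point.

By (5), $\mathscr A^1V+l(\cdot,1)=\psi+|\psi|$. Therefore
$$\big\|\psi+|\psi|-p_v\big\|_{L^1(\mathcal O)}\lesssim\operatorname{gap}(v),\qquad p_v=\mathscr A^1v+l(\cdot,1),$$
and $p_v$ is a polynomial of degree at most $2k+C$.

Choose a spatial direction in which the derivative of $\psi$ is nonzero at the given point. Every nearby line in this direction contains a simple zero of $\psi$. Apply Lemma 6.2 on a segment of fixed length centered at that zero, and integrate over the lines using Fatou's lemma. This gives $\liminf k^2\operatorname{gap}(v_k)>0$ for every sequence of polynomial subsolutions with $\deg v_k\le2k$, which proves both assertions. ∎

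### C. Examples

*Example 6.4 (fastest exit):* Let $X=U=[-1,1]$, $dx=u\,dt+d\mathsf w$, $l=1$ and $\ell=L=0$. All of (H0), (H1) and (H2) hold. The function $V$ is even in $x$, so $\psi(t,0)=\partial_xV(t,0)=0$.

If $\partial_x^2V(t,0)$ vanished for all $t\in(0,1)$, then (5) would give $V(0,0)=1$. This is false, since the process can be killed before time one. Hence Theorem 6.3 applies, and for every $\delta>0$ and large $k$,
$$k^{-2}\lesssim V(0,x_0)-V_{2k}\lesssim k^{-2+\delta}.$$

*Example 6.5 (degenerate noise):* Let $X=[-1,1]$, $x_0=0$, $g=0$, $f=4-8t$, $l=L=0$ and $\ell=1$. The curve $x_t=4t(1-t)$ touches the boundary at $t=1/2$, so $V(0,0)=1$. However, the whole curve lies in $X$, and every subsolution is nondecreasing along it. Thus $V_{2k}\le0$ for all $k$.

Assumption (H0) therefore cannot simply be dropped. The example also shows that Theorems 4.4 and 5.2 of [4], which we have not used, require an additional hypothesis.

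## VII. Concluding Remarks

For drift control of a nondegenerate diffusion on a convex semialgebraic domain, one semidefinite program of degree $O(\epsilon^{-1/2-\delta})$ provides both a lower bound and a feedback with accuracy $\epsilon$. The exponent does not depend on the dimension, on the corners of the domain or on the inequalities describing it. For the bang-bang problems of Theorem 6.3, the obstruction to a better exponent lies in polynomial approximation itself, so stronger positivity certificates cannot remove it.

The constants are not explicit, and the proof does not decide whether the loss $k^\delta$ can be removed. For a controlled diffusion coefficient, we have proved neither a feedback bound nor a rate in the presence of corners or incompatible costs.
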